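\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TP}{\mathbb{T}}
\newcommand{\T}{\mathbb{T}_0}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Unbiased e-processes for watermark detection:\\ a short proof via resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online detection of a watermark in the output of a large language model amounts to testing whether a stream of pivotal statistics is uniform or stochastically larger. Su, Wang and Zhao showed that the admissible and unbiased e-processes for this problem are the running products of predictable calibrators. We give a short, self-contained proof of their theorem. At each time, one alternative, obtained by resampling the latest observation, shows that the e-process equals its own increasing rearrangement, and one stopping time shows that it is a martingale. The calibrator is then an explicit conditional quantile function. No Snell envelope, Doob decomposition or measurable selection is needed.
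\end{abstract}

\section{Introduction}

A watermarked large language model (LLM) chooses its tokens with the help of pseudo-random numbers that a verifier can later reproduce. In schemes such as the Gumbel-max watermark \citep{aar2023}, the verifier reduces the $t$-th token to a pivotal statistic $Y_t\in[0,1]$, which is uniform for human text and tends to be larger for watermarked text \citep{li2025}. When the text arrives as a stream, the test has to remain valid however the verifier decides to stop.

\citet{SWZ26} meet this requirement with e-processes of the form $\prod_{s\le t}f_s(1-Y_s)$, where each $f_s$ is a decreasing density, or calibrator, chosen from the past data. Methods for learning the calibrators are studied by \citet{hore2026}, and further sequential detectors by \citet{luo2026} and \citet{ma2026}. The main theorem of \citet[Theorem 2]{SWZ26} says that these products are the only admissible and unbiased e-processes.

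The only proof of this theorem that we know is the original one. Its necessity part involves three tasks. First, the e-process must be shown to be a martingale. This is imported from the admissibility theorem of \citet{ramdas2020}, which is proved by constructing a Snell envelope and taking its Doob decomposition. Second, the ratio of consecutive values must be shown to be monotone in $Y_t$. This is done by contradiction: for each history at which monotonicity fails, a point witnessing the failure is chosen, and an alternative is built by moving mass onto that point. The choice has to be measurable in the history. Third, a ratio that is monotone up to null sets must be replaced, again measurably, by one that is a calibrator for every history. The two measurability questions are largely left to the reader there. Such questions can be substantial: a related product representation of \citet{clerico2026}, for conditionally constrained hypotheses, relies on a Borel selection theorem.

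Our proof rests on one experiment. Draw a fresh uniform number, and substitute it for $Y_t$ if doing so raises the observation and lowers the e-process. The resulting law is an alternative, so unbiasedness forces the substitution to have probability zero. This approach simplifies each of the three tasks.
\begin{enumerate}
\item The theorem of \citet{ramdas2020} is neither used nor reproved. Unbiasedness fixes the null mean at $1$, after which a stopping time with two values gives the martingale property. Admissibility is needed only to fix the initial value.
\item The alternative is given by one formula for all histories, so nothing has to be selected.
\item The calibrator is a normalized quantile function, which is measurable and monotone for every history by construction.
\end{enumerate}

The theorem is due to \citet{SWZ26}, and for its easy direction we use the same standard argument as they do. The separate tools are classical. Comparing a function at two independent arguments is the usual route to Chebyshev's association inequality; for this and for monotone rearrangements, see \citet{HLP52}. Two-valued stopping times are the textbook way to recognize a martingale \citep[Chapter II]{RY99}. That unbiasedness forces exactness under the null is familiar from the theory of similar tests \citep[Chapter 4]{LR05}. Our contribution is the resampling alternative and the short proof that it allows.

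Section \ref{sec:pre} fixes the setting. Section \ref{sec:main} states the theorem and the one lemma behind it. Section \ref{sec:alt}, on which the proof does not depend, examines how large the alternative hypothesis has to be, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Preliminaries}
\label{sec:pre}

\subsection{Problem setting and notation}

Let $\TP$ be either $\{1,\dots,T\}$ or $\N$, and put $\T=\TP\cup\{0\}$. We observe $[0,1]$-valued statistics $(Y_t)_{t\in\TP}$ with their natural filtration $\F_t=\sigma(Y_1,\dots,Y_t)$, where $\F_0$ is trivial. Adapted processes are functions of the observations, so we work on $[0,1]^{\TP}$ and regard hypotheses as sets of laws.

Following \citet{SWZ26}, we call $Y$ \emph{super-uniform} if the probability of $\{Y\le y\}$ is at most $y$ for all $y\in(0,1)$, and \emph{strictly super-uniform} if all these inequalities are strict. A super-uniform $Y$ is stochastically larger than a uniform variable, so $\E[h(Y)]\ge\int_0^1h(u)\dd u$ for every increasing $h\ge0$. The hypotheses are those of their Assumption 1:
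\begin{enumerate}[(a)]
\item the null is the law $\p$ under which the $Y_t$ are iid uniform on $[0,1]$;
\item the alternative is the set $\cQ$ of all laws under which each $Y_t$ is super-uniform given $\F_{t-1}$.
\end{enumerate}
Note that $\p\in\cQ$; Section \ref{sec:alt} shows that nothing changes if $\p$ is excluded. Monotonicity is meant in the weak sense, empty products equal $1$, $\inf\varnothing=\infty$ and $0\cdot\infty=0$.

\subsection{E-processes and calibrators}

An \emph{e-process} is an adapted $[0,\infty]$-valued process $M=(M_t)_{t\in\T}$ with $\E^\p[M_\tau]\le1$ for every stopping time $\tau$. It makes no difference below whether $\tau$ must be bounded, must be finite, or may be infinite with $M_\infty=\limsup_tM_t$. By the optional stopping theorem, every nonnegative $\p$-martingale starting at $1$ is an e-process.

An e-process $M$ is \emph{unbiased} if $\E^\q[M_t]\ge1$ for all $\q\in\cQ$ and $t\in\TP$. It is \emph{admissible} if every e-process $M'\ge M$ satisfies $M'_t=M_t$, $\p$-almost surely, for all $t\in\T$.

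A \emph{calibrator} \citep{VW21} is a decreasing function $f:[0,1]\to[0,\infty]$ with $\int_0^1f(p)\dd p=1$. It is finite on $(0,1]$, but may be infinite at $0$, as is the calibrator $-\log p$ recommended by \citet{SWZ26}. We write $\Phi_t$ for the set of \emph{predictable calibrators} at time $t$. These are the random functions $f_t=\varphi(Y_1,\dots,Y_{t-1},\cdot)$, where $\varphi$ is Borel and $\varphi(x,\cdot)$ is a calibrator for every $x\in[0,1]^{t-1}$.

\subsection{Increasing rearrangements}

For $d\ge0$ and a Borel function $g:[0,1]^d\times[0,1]\to[0,\infty]$, define
$$
G(x,c)=\int_0^1\id_{\{g(x,u)\le c\}}\dd u,\qquad
g^\uparrow(x,v)=\inf\{c\in[0,\infty):G(x,c)\ge v\}.
$$
Thus $g^\uparrow(x,\cdot)$ is the quantile function of $g(x,U)$, for $U$ uniform on $[0,1]$. The function $G$ is Borel in $x$, and increasing and right-continuous in $c$. Therefore
\begin{equation}\label{eq:quantile}
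g^\uparrow(x,v)\le c\iff v\le G(x,c),\qquad v\in[0,1],\ c\in[0,\infty).
\end{equation}
Three facts can be read off from \eqref{eq:quantile}: $g^\uparrow$ is jointly Borel; $g^\uparrow(x,\cdot)$ is increasing for every $x$; and $g^\uparrow(x,U)$ has the same law as $g(x,U)$ for every $x$.

\section{Admissible and unbiased e-processes}
\label{sec:main}

\subsection{The characterization}

We state the two directions separately, to make the role of null sets explicit.

\begin{theorem}[\citealp{SWZ26}, Theorems 1 and 2]\label{th:main}
Up to $\p$-almost sure equality, the admissible and unbiased e-processes are exactly the processes
\begin{equation}\label{eq:product}
M_t=\prod_{s=1}^tf_s(1-Y_s),\quad t\in\T,\qquad\text{with $f_s\in\Phi_s$ for all $s\in\TP$.}
\end{equation}
More precisely:
\begin{enumerate}[(i)]
\item every process defined by \eqref{eq:product} is a $\p$-martingale and an admissible and unbiased e-process;
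\item every admissible and unbiased e-process satisfies \eqref{eq:product}, $\p$-almost surely, for some choice of the $f_s$.
\end{enumerate}
\end{theorem}

The proof also identifies the calibrators. Write $X=(Y_1,\dots,Y_{t-1})$ and $M_t=g(X,Y_t)$. Then one can take
\begin{equation}\label{eq:calibrator}
f_t(p)=\frac{g^\uparrow(X,1-p)}{m(X)},\qquad\text{where }m(x)=\int_0^1g^\uparrow(x,v)\dd v,
\end{equation}
with $f_t\equiv1$ if $m(X)\in\{0,\infty\}$.

\begin{remark}\label{rem:conventions}
Two conventions are needed for the equivalence to be true.

First, \eqref{eq:product} asserts that $M_0=1$. The definition of admissibility in \citet{SWZ26} mentions only improvements at times $t\ge1$, which leaves $M_0\in[0,1]$ free. We have included $t=0$. One may instead keep their definition and require $M_0=1$, or keep it and assert \eqref{eq:product} only for $t\ge1$. The proof covers both variants, since its first step shows that $M_0$ can always be reset to $1$, and its other steps do not use admissibility.

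Second, $\cQ$ contains laws singular to $\p$, so unbiasedness depends on the version of a process. For example, $M_0=1$ and $M_t=\id_{\{Y_1<1\}}$, $t\ge1$, define a $\p$-version of the constant process $1$, with mean $0$ at all times $t\ge1$ if every observation equals $1$. Hence the ``if'' direction refers to the product itself, as in (i). Against alternatives that are absolutely continuous with respect to $\p$ on each $\F_t$, it holds for every version.
\end{remark}

\subsection{Resampling one observation}

Part (ii) rests on the following lemma. The variable $Z$ in it is obtained from $U$ by accepting a proposal $V$ only if it is larger and yields a smaller value of $g$.

\begin{lemma}\label{lem:resample}
Let $X$, $U$ and $V$ be independent, with $X$ taking values in $[0,1]^d$ and $U,V$ uniform on $[0,1]$. Let $g\ge0$ be Borel with $\E[g(X,U)]<\infty$, and set
\begin{equation}\label{eq:Z}
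B=\{U<V,\ g(X,U)>g(X,V)\},\qquad Z=V\id_B+U\id_{B^c}.
\end{equation}
If $\E[g(X,Z)]\ge\E[g(X,U)]$, then $g(X,U)=g^\uparrow(X,U)$ almost surely.
\end{lemma}

We apply the lemma to $M_t$ itself and normalize only at the end. In this way, histories on which $M_{t-1}=0$ play no special role in the monotonicity argument.

\section{Discussion on the alternative hypothesis}
\label{sec:alt}

One might object that $\cQ$ is too large, since it contains both the null and laws with atoms. Neither is responsible for the characterization. Let $\cQ^*\subset\cQ$ consist of the laws under which each $Y_t$, given $\F_{t-1}$, is strictly super-uniform and has a density bounded by $2$.

\begin{proposition}\label{prop:small}
Theorem \ref{th:main} remains true if, in the definition of unbiasedness, $\cQ$ is replaced by any class $\cQ'$ with $\cQ^*\subseteq\cQ'\subseteq\cQ$.
\end{proposition}

\begin{remark}
The dependence of \eqref{eq:Z} on the history $X$ cannot be avoided. Take $T=2$, $M_0=M_1=1$ and
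$$
M_2=1+(2Y_1-1)(2Y_2-1).
$$
This is a nonnegative $\p$-martingale with mean $1$, hence an admissible e-process. Its mean is at least $1$ whenever $Y_1$ and $Y_2$ are independent and super-uniform. Yet $M_2$ is strictly decreasing in $Y_2$ on $\{Y_1<1/2\}$, so $M$ is not of the form \eqref{eq:product}.
\end{remark}

\section{Conclusion}
\label{sec:conc}

The characterization of \citet{SWZ26} follows from one alternative and one stopping time per observation, together with the definition of a quantile function. The proof also shows that unbiasedness is the operative assumption: an unbiased e-process starting at $1$ is already a product of predictable calibrators, and is therefore admissible.

The resampling alternative belongs to the nonparametric class $\cQ$, but it need not be produced by any given watermark. Our argument therefore does not describe the e-processes that are unbiased only against the laws generated by one scheme, such as Gumbel-max.

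\bigskip
\begin{center}
{\bf\large Appendix: Proofs}
\end{center}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) Given $\F_{t-1}$, the function $y\mapsto f_t(1-y)$ is fixed, increasing, and has integral $1$. Hence $\E^\q[f_t(1-Y_t)\mid\F_{t-1}]\ge1$ for all $\q\in\cQ$, with equality for $\q=\p$. So $\E^\q[M_t]\ge1$ by induction, and $M$ is a nonnegative $\p$-martingale starting at $1$. It is thus an unbiased e-process. If $M'\ge M$ is an e-process, then $\E^\p[M'_t]\le1=\E^\p[M_t]$, so $M'_t=M_t$, $\p$-almost surely.

\medskip
(ii) Let $M$ be an admissible and unbiased e-process. Almost sure statements refer to $\p$.

\emph{Step 1: the means.} Since $\F_0$ is trivial, $M_0$ is a constant in $[0,1]$, and a stopping time is either always $0$ or never $0$. Resetting $M_0$ to $1$ therefore gives an e-process, and admissibility yields $M_0=1$. Since $\p\in\cQ$, we then have $\E^\p[M_s]=1$ for all $s\in\T$.

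Now fix $t\in\TP$, put $X=(Y_1,\dots,Y_{t-1})$, and write $M_t=g(X,Y_t)$ with $g$ Borel.

\emph{Step 2: one alternative.} Let the observations have law $\p$, adjoin an independent uniform variable $V$, and define $Z$ by \eqref{eq:Z} with $U=Y_t$. Let $\q$ be the law of the sequence obtained by replacing $Y_t$ with $Z$. As $Z\ge Y_t$, the variable $Z$ is super-uniform given $X$. Every other term of the new sequence is uniform and independent of the terms before it. Hence $\q\in\cQ$, and
$$
\E[g(X,Z)]=\E^\q[M_t]\ge1=\E[g(X,Y_t)].
$$
By Lemma \ref{lem:resample}, $M_t=g^\uparrow(X,Y_t)$ almost surely. In particular, $\E^\p[M_t\mid\F_{t-1}]=m(X)$, with $m$ as in \eqref{eq:calibrator}.

\emph{Step 3: one stopping time.} Let $\tau=t-1$ if $M_{t-1}>m(X)$, and $\tau=t$ otherwise. Conditioning on $\F_{t-1}$ gives
$$
\E^\p[\max\{M_{t-1},m(X)\}]=\E^\p[M_\tau]\le1.
$$
Both $M_{t-1}$ and $m(X)$ have mean $1$, so both equal their maximum almost surely. Thus $M_{t-1}=m(X)<\infty$ almost surely.

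\emph{Step 4: normalization.} The function $f_t$ in \eqref{eq:calibrator} is Borel in $(X,p)$, and for every value of $X$ it is decreasing with integral $1$. So $f_t\in\Phi_t$. By Steps 2 and 3,
$$
M_t=M_{t-1}\,f_t(1-Y_t)\quad\text{almost surely},
$$
where on $\{m(X)=0\}$ both sides vanish almost surely. Induction on $t$, starting from $M_0=1$, gives \eqref{eq:product}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:resample}]
We have $g(X,Z)\le g(X,U)$, with strict inequality on $B$. The assumptions on the means therefore force $B$ to have probability $0$. By Fubini's theorem, for almost every value $(x,v)$ of $(X,V)$,
$$
g(x,u)\le g(x,v)<\infty\quad\text{for almost every }u\in[0,v).
$$
For such $(x,v)$ we have $G(x,g(x,v))\ge v$, and so $g^\uparrow(x,v)\le g(x,v)$ by \eqref{eq:quantile}. Thus $g^\uparrow(X,V)\le g(X,V)$ almost surely. The two sides have the same law and a finite mean, so they are almost surely equal. Finally, $(X,U)$ has the same law as $(X,V)$.
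\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
Part (i) is inherited by subclasses of $\cQ$. In part (ii), the inequality $\E^\q[M_t]\ge1$ was used only for $\q=\p$ and for the law $\q$ in Step 2. We derive it for these two laws from unbiasedness against $\cQ^*$.

Under either law, each $Y_s$ has a super-uniform conditional density $k_s(x,\cdot)\le2$ given its history $x$. Indeed, $k_s\equiv1$ except for the resampled coordinate, where
$$
k_t(x,y)=\int_0^1\bigl(1-b(x,y,v)\bigr)\dd v+\int_0^1b(x,u,y)\dd u,
$$
and $b(x,u,v)$ is the indicator of $\{u<v,\ g(x,u)>g(x,v)\}$. For $\varepsilon\in(0,1)$, let $\q_\varepsilon$ be the law with conditional densities $(1-\varepsilon)k_s(x,y)+2\varepsilon y$, $s\in\TP$. These are bounded by $2$, and their distribution functions are at most $(1-\varepsilon)y+\varepsilon y^2<y$ on $(0,1)$. So $\q_\varepsilon\in\cQ^*$.

The density of $(Y_1,\dots,Y_t)$ under $\q_\varepsilon$ is at most $2^t$, and it converges pointwise to the density under $\q$ as $\varepsilon\downarrow0$. Since $\E^\p[M_t]\le1$, dominated convergence gives $\E^\q[M_t]=\lim_{\varepsilon\downarrow0}\E^{\q_\varepsilon}[M_t]\ge1$.
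\end{proof}

\end{document}
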